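# The price of rough nuisance coefficients in high-dimensional varying coefficient models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Honda's de-biased group Lasso gives confidence intervals for one coefficient function of a sparse varying coefficient model when all the coefficient functions have three derivatives. We ask how far this requirement can be weakened. Let the function of interest have Hölder smoothness $\alpha$, and let the intercept and at most $s$ other functions have smoothness $\beta$, with summable norms. The dimension $p$ is polynomial in $n$. As in Honda's work, the conditional covariance of the covariates is well conditioned but may depend arbitrarily on the index variable. For $s=n^{o(1)}$, the oracle rate $n^{-\alpha/(2\alpha+1)}$ is attainable if $\beta>\alpha/(2\alpha+1)$ and unattainable if $\beta<\alpha/(2\alpha+1)$. Below this threshold, for conditionally centered normal covariates and fixed $s$, the minimax rate is exactly $\{(\log n)^s\log p/n\}^{\alpha/(2\alpha+1)}$, even if the nuisance functions are merely bounded. For such covariates the oracle exponent survives if and only if $s=o(\log n)$, and the rate is $n^{-\beta+o(1)}$ when $\log n\ll s=n^{o(1)}$.

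**Keywords**: high-dimensional data; varying coefficient models; approximation error; minimax lower bound; normal scale mixtures.

## 1 Introduction

Suppose that $(Y_i,\underline X_i,Z_i)$, $i=1,\dots,n$, is a random sample from the model

$$Y_i=g_0(Z_i)+\sum_{j=1}^p g_j(Z_i)X_{i,j}+\epsilon_i. \tag{1}$$

Here $\underline X_i=(X_{i,1},\dots,X_{i,p})^T$, the index variable $Z_i$ lies in $[0,1]$, and $\epsilon_i\sim \mathrm N(0,1)$ is independent of $(\underline X_i,Z_i)$. We want a confidence interval for $\vartheta:=g_1(z_0)$ at a fixed $z_0\in(0,1)$. The other functions are nuisance parameters, and at most $s$ of $g_2,\dots,g_p$ are nonzero.

Honda [10] constructed such intervals by de-biasing a spline group Lasso. His Assumption VC imposes no smoothness in $z$ on the law of $\underline X_i$ given $Z_i=z$. His Assumption G, on the other hand, requires three derivatives of every $g_j$. He attributes this to the difficulty of controlling the approximation error, and conjectures in his Remark 5 that this error matters much less than his bound indicates. We therefore ask how much smoothness of the nuisance functions any procedure needs under his design assumption.

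Let $g_1$ have smoothness $\alpha$, let the nuisance functions have smoothness $\beta$ with summable norms, and put

$$\beta_*:=\frac{\alpha}{2\alpha+1}.$$

An oracle who knows the nuisance functions attains the rate $n^{-\beta_*}$. For polynomial $p\ge 2s+1$, $s=n^{o(1)}$ and conditionally centered normal covariates, we obtain the following minimax rates.

| Smoothness | Sparsity | Minimax rate |
|---|---|---|
| $\beta>\beta_*$ | any $s=n^{o(1)}$ | $n^{-\beta_*}$ |
| $0\le\beta<\beta_*$ | $s$ fixed, support known | $\{(\log n)^{s/2}/n\}^{\beta_*}$ |
| $0\le\beta<\beta_*$ | $s$ fixed, support unknown | $\{(\log n)^{s}\log p/n\}^{\beta_*}$ |
| $0\le\beta<\beta_*$ | $s=o(\log n)$ | $n^{-\beta_*+o(1)}$ |
| $0\le\beta<\beta_*$ | $s/\log n\to\infty$ | $n^{-\beta+o(1)}$ |

All the lower bounds, and the upper bounds in the first and last rows, also hold over the sub-Gaussian designs of [10]. With $\alpha=3$, the nuisance smoothness needed for the oracle rate can thus be reduced to any number above $3/7$, and to no number below it.

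The logarithmic rates arise because the nuisance slopes disappear from (1) when their covariates are zero. Normal densities are so smooth that we can condition on this event with a bandwidth of order $(\log n)^{-1/2}$ in each coordinate. If the support is unknown, two rival supports must be conditioned on at once. Our main lower bound shows that no procedure avoids these costs.

Pointwise inference in related high-dimensional models is studied in [3] and [5], where all the coefficients are smooth. Minimax theory is available for the whole coefficient vector [14] and for confidence intervals in linear models [2]. Unequal smoothness in fixed dimension goes back to [6].

The closest lower bounds concern heterogeneous treatment effects ([7], [11], [12]). There the single covariate is binary, and a sufficiently rough intercept and propensity score cost a power of $n$. Identification near a degenerate value of the regressors is familiar from correlated random coefficient models ([4], [9]). The Fourier kernel, and the factor $(\log n)^{1/2}$ per dimension, appear in the estimation of normal location mixtures [13]. We know of no earlier result giving the rate in the third row or the transition at $s\asymp\log n$.

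Section 2 defines two estimators, Section 3 states the assumptions and results, and Section 4 proves them. Four technical lemmas are proved in the Supplement.

Throughout, $c$ and $C$, with or without subscripts, are positive constants depending only on fixed parameters, never on $n$, $p$ or $s$. Those without subscripts may change at each occurrence. All statements are for large $n$, and probability bounds are uniform over the class of laws considered. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, and $X_{i,A}:=(X_{i,j})_{j\in A}$. For $a>0$ and $\ell=\lceil a\rceil-1$, let

$$\|g\|_{(a)}:=\sum_{k\le \ell}\|g^{(k)}\|_\infty+\sup_{z\ne z'}\frac{|g^{(\ell)}(z)-g^{(\ell)}(z')|}{|z-z'|^{a-\ell}},\qquad \|g\|_{(0)}:=\|g\|_\infty .$$

The total variation distance is $\mathrm{TV}$, and $H^2(P,Q):=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard inequalities $\mathrm{TV}^2\le H^2\le 2\mathrm{TV}$, $H^2\le \mathrm{KL}\le\chi^2$ and $4\mathrm{TV}^2\le\chi^2$.

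## 2 The estimators

Each estimator is selected from a family indexed by the covariates that are adjusted for. The index sets below are subsets of $\{2,\dots,p\}$, and $\mathcal S_0:=\{j\ge2: g_j\not\equiv0\}$.

• **Selection rule** : Given numbers $\theta_A$, $|A|\le2s$, define

$$\mathrm{Sel}\{\theta_A\}:=\theta_{\widehat S},\qquad \widehat S\in\operatorname*{argmin}_{|S|\le s}\ \max_{|T|\le s}|\theta_{S\cup T}-\theta_S|.$$

This is a pairwise comparison in the manner of [8]. If $|\mathcal S_0|\le s$, then for every real $t$,

$$|\mathrm{Sel}\{\theta_A\}-t|\le3\max_{A\supset\mathcal S_0,\ |A|\le2s}|\theta_A-t|. \tag{2}$$

To see this, let $e$ be the maximum on the right. The criterion is at most $2e$ at $\mathcal S_0$, hence also at $\widehat S$. Thus $|\theta_{\widehat S}-\theta_{\widehat S\cup\mathcal S_0}|\le2e$, which gives (2).

• **Blockwise estimator $\widehat\vartheta$** : Suppose $\delta_n:=s^2(\log n)^4/n\le1$, and divide $[0,1]$ into $\lfloor1/\delta_n\rfloor$ equal intervals $I_b$. Using the observations with $Z_i\in I_b$, regress $Y_i$ on $(1,X_{i,1},X_{i,A})$. Write the least squares coefficient of $X_{i,1}$ as $w_{b,A}^TY$, where $Y=(Y_1,\dots,Y_n)^T$, with $w_{b,A}:=0$ in the singular case.

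Let $\mathcal K$ be a bounded kernel on $[-1,1]$ with integral one and vanishing moments of orders $1,\dots,\lceil\alpha\rceil-1$. For a bandwidth $h$, put

$$v_b:=\frac1h\int_{I_b}\mathcal K\Big(\frac{z-z_0}h\Big)dz,\qquad w_A:=\sum_b v_bw_{b,A}.$$

Undersmoothing followed by a second smoothing is the idea of [6]. As in [1], we also adjust for covariates chosen from the design alone.

Let $J:=\lceil s(\log n)^2\rceil$ and $A_0:=\emptyset$. For $0\le t<J$, set $A_{t+1}:=A_t\cup T$, where $T$ maximizes $\|w_{A_t\cup T}\|$ subject to $|T|\le2s$. Let $\widehat A$ be the $A_t$, $t<J$, for which $\|w_{A_{t+1}}\|^2-\|w_{A_t}\|^2$ is smallest. Define

$$\widehat\vartheta:=\mathrm{Sel}\{w_{\widehat A\cup A}^TY\}.$$

• **Fourier estimator $\widetilde\vartheta$** : This estimator does not approximate the nuisance functions at all. Let $\tau^2:=16\kappa\log n$, where $\kappa$ is the constant in Assumption SG below. Define $Q_0:=1$ and

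$$Q_q(x):=(2\pi)^{-q}\int_{\|t\|\le\tau}\cos(t^Tx)\,dt\quad(x\in\mathbb R^q),\qquad u_{i,A}:=X_{i,1}Q_{|A|}(X_{i,A}).$$

Let $U_i$ be the vector with entries $\{(Z_i-z_0)/h\}^k1\{|Z_i-z_0|\le h\}$, $0\le k<\lceil\alpha\rceil$. We use $u_{i,A}$ as an instrument in a local polynomial fit. That is, $\widetilde\theta_A$ is the first entry of

$$M_A^{-1}\frac1{nh}\sum_iU_iu_{i,A}Y_i,\qquad M_A:=\frac1{nh}\sum_iU_iU_i^Tu_{i,A}X_{i,1},$$

and is zero if $M_A$ is singular. We set $\widetilde\vartheta:=\mathrm{Sel}\{\widetilde\theta_A\}$.

## 3 Theoretical results

Propositions 1 and 2 are upper bounds, and Propositions 3 and 4 are lower bounds. Theorems 1 and 2 combine them.

• **Basic assumptions** : Fix $\alpha>0$, $0\le\beta\le\min(\alpha,1)$, $\kappa\ge4$ and $c_p>0$. Assumptions P and H are always in force.

**Assumption P** $s\ge1$ and $2s+1\le p\le n^{c_p}$.

**Assumption H** $\|g_1\|_{(\alpha)}\le1$, $\sum_{j\ne1}\|g_j\|_{(\beta)}\le1$ and $|\mathcal S_0|\le s$.

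**Assumption SG**

**(1)** $Z_i$ has a density with values in $[1/\kappa,\kappa]$.

**(2)** Given $Z_i=z$, the mean $\mu(z)$ of $\underline X_i$ has entries bounded by $\kappa$, and its covariance $\Sigma(z)$ has eigenvalues in $[1/\kappa,\kappa]$.

**(3)** $\mathrm E[\exp\{a^T(\underline X_i-\mu(Z_i))\}\mid Z_i]\le\exp(\kappa\|a\|^2/2)$ for all $a\in\mathbb R^p$.

**Assumption N** Assumption SG holds, and $\underline X_i\mid Z_i=z\sim\mathrm N(0,\Sigma(z))$.

Assumption SG is Assumption VC of [10] without its centering condition. The summability in Assumption H corresponds to that in his Assumption G.

For a class of laws, let $\rho$ be the infimum of the numbers $r$ for which some estimator is within $r$ of $\vartheta$ with probability at least $0.95$ under every law in the class. We write $\rho_{\rm SG}$ and $\rho_{\rm N}$ for the two design classes, so that $\rho_{\rm N}\le\rho_{\rm SG}\le1$. We write $\rho^\circ_{\rm N}$ when Assumption N holds and it is known that $\mathcal S_0\subset\{2,\dots,s+1\}$.

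• **Upper bounds**

**Proposition 1** *Suppose that Assumption SG holds, $\beta>0$, $\delta_n\le1$ and $h\to0$. With probability tending to 1,*

$$|\widehat\vartheta-\vartheta-w_{\widehat A}^T\epsilon|\le C\{h^\alpha+\delta_n^\beta+(nh\log n)^{-1/2}\}\quad\text{and}\quad\|w_{\widehat A}\|^2\le\frac C{nh},$$

*and also $\|w_{\widehat A}\|^2\ge c/(nh)$ if $\delta_n\le h$. In particular, $\rho_{\rm SG}\le C(n^{-\beta_*}+\delta_n^\beta)$.*

The vector $w_{\widehat A}$ depends only on the design. Hence $(\widehat\vartheta-\vartheta)/\|w_{\widehat A}\|$ is asymptotically $\mathrm N(0,1)$ when $\delta_n\le h$ and $h^\alpha+\delta_n^\beta=o\{(nh)^{-1/2}\}$.

For the next results, put

$$r_n(a):=\Big\{\Big(\frac{a\log n}s\Big)^{s}\frac{\log p}n\Big\}^{\beta_*},\qquad r_n^\circ(a):=\Big\{\Big(\frac{a\log n}s\Big)^{s/2}\frac1n\Big\}^{\beta_*}.$$

**Proposition 2** *There are $c_0$ and $C$ such that $\rho_{\rm N}\le r_n(C)$ and $\rho^\circ_{\rm N}\le r^\circ_n(C)$ whenever $s\le c_0\log n$. This includes the case $\beta=0$.*

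• **Lower bounds**

**Proposition 3** *Suppose that $\beta<\beta_*$. There are $c_0$ and $c$ such that $\rho_{\rm N}\ge r_n(c)$ and $\rho^\circ_{\rm N}\ge r^\circ_n(c)$ whenever $s\le c_0\log n$.*

**Proposition 4** *If $s/\log n\to\infty$, then $\rho_{\rm N}\ge n^{-\beta-o(1)}$.*

• **Minimax rates**

**Theorem 1** *Suppose that Assumptions P and H hold with $0\le\beta<\beta_*$. There are $c_0$, $c$ and $C$ such that, for $s\le c_0\log n$,*

$$r_n(c)\le\rho_{\rm N}\le r_n(C)\quad\text{and}\quad r^\circ_n(c)\le\rho^\circ_{\rm N}\le r^\circ_n(C).$$

*In particular, for fixed $s$,*

$$\rho_{\rm N}\asymp\Big\{\frac{(\log n)^s\log p}n\Big\}^{\alpha/(2\alpha+1)},\qquad\rho^\circ_{\rm N}\asymp\Big\{\frac{(\log n)^{s/2}}n\Big\}^{\alpha/(2\alpha+1)}.$$

**Theorem 2** *Suppose that Assumptions P and H hold and $s=n^{o(1)}$.*

*(a) If $\beta>\beta_*$, then $\rho_{\rm N}\asymp\rho_{\rm SG}\asymp n^{-\beta_*}$.*

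*(b) If $\beta<\beta_*$, then $n^{\beta_*}\rho_{\rm N}\to\infty$. Moreover, $\rho_{\rm N}=n^{-\beta_*+o(1)}$ if and only if $s=o(\log n)$.*

*(c) If $\beta<\beta_*$ and $s/\log n\to\infty$, then both $\rho_{\rm N}$ and $\rho_{\rm SG}$ are $n^{-\beta+o(1)}$.*

Up to a constant, the lower bounds also apply to the maximal expected length of any uniformly valid 95% confidence interval.

**Remark 1** The laws used for Proposition 3 violate only the smoothness assumption of [10]. Their conditional means vanish and their eigenvalues are bounded above and below, which gives his Assumptions VC, S1, S2 and E. Outside a set of $2n^{1/40}$ covariates, each covariate is independent of everything else. This bounds his nodewise sparsities, so his Assumption L holds for spline dimensions $L\le n^{0.24}$.

**Remark 2** The conditions for the pointwise intervals in [10] force sparsity $o(n^{1/10})$ and length of larger order than $n^{-2/5}$. For $\alpha=3$ and Lipschitz nuisance functions, Proposition 1 gives length $O(n^{-3/7})$ for $s\le n^{2/7}/(\log n)^2$, with no sparse precision matrix. However, our estimators search over subsets and use knowledge of $\alpha$, $s$ and $\kappa$. Their purpose is to show that the lower bounds are sharp.

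**Remark 3** We do not determine the logarithmic factors at $\beta=\beta_*$, or the exact exponent when $\beta<\beta_*$ and $s\asymp\log n$. The upper bounds in Theorem 1 use Assumption N. The least favorable $\Sigma(z)$ vary rapidly in $z$, and Propositions 3 and 4 are not claimed for smooth designs.

## 4 Proofs of theoretical results

We need four lemmas, whose proofs are in the Supplement.

**Lemma 1** *Under the conditions of Proposition 1, the following hold with probability tending to 1 for all $b$, all $j$ and all $|A|\le2sJ$. The regression defining $w_{b,A}$ is nonsingular,*

$$c\le n\delta_n\|w_{b,A}\|^2\le C,\quad\text{and}\quad\sum_{Z_i\in I_b}(1+X_{i,j}^2)\le Cn\delta_n .$$

**Lemma 2** *Let $(X_1,X_A)$ be centered normal with covariance eigenvalues in $[1/\kappa,\kappa]$, and let $q:=|A|\le\log n$. Put $u:=X_1Q_q(X_A)$, $V_q:=(\tau^2/q)^{q/2}$ and $V_0:=1$.*

*(a) $\mathrm Eu=0$, $|\mathrm E(uX_j)|\le C^{q+1}/n$ for $j\in A$, and $C^{-q-1}\le\mathrm E(uX_1)\le C^{q+1}$.*

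*(b) Let $e$ be a linear combination of $1$, $X_1$, $X_A$ and an independent $\mathrm N(0,1)$ variable, with absolute coefficients summing to at most 3. Then $\mathrm E|ue|^k\le k!\,(C^{q+1}V_q)^{k-1}$ for all integers $k\ge2$.*

The next lemma is the key to Proposition 3. It represents a spike of width $m^{-1/2}$ at the origin as a posterior mean in a normal scale mixture.

**Lemma 3** *Let $t$ have density proportional to $t^{-1/2}$ on $[1,2]$, and let $X\mid t\sim\mathrm N(0,1/t)$. There are absolute constants $C_0\ge2$ and $m_0\ge C_0^2$ with the following property. For every integer $m\ge m_0$, there are functions $\psi,\Psi$ bounded by $e^{C_0m}$ and a function $F$ bounded by 4 such that*

$$\mathrm E\{\psi(t)\mid X\}=F(X),\qquad X^2\,\mathrm E\{\Psi(t)\mid X\}=1-F(X),$$

$$\mathrm EF(X)=0,\qquad \mathrm EF^2(X)\le C_0m^{-1/2}.$$

**Lemma 4** *If $R$ is independent of $\epsilon\sim\mathrm N(0,1)$, the laws of $R+\epsilon$ and $\epsilon$ satisfy $H^2\le4(\mathrm ER)^2+10\,\mathrm ER^4$.*

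**Proof of Proposition 1)** Condition on a design for which Lemma 1 holds. We have $\sum|v_b|\le C$ and $\max|v_b|\le C\delta_n/h$. Thus, for $|A|\le2sJ$,

$$\|w_A\|^2=\sum_bv_b^2\|w_{b,A}\|^2\le C/(nh).$$

If $\delta_n\le h$, at most $Ch/\delta_n$ of the $v_b$ are nonzero. Since they sum to one, $\sum v_b^2\ge c\delta_n/h$ and $\|w_A\|^2\ge c/(nh)$.

Among vectors supported on block $b$, $w_{b,A}$ is the shortest that has inner product one with the first covariate and is orthogonal to the constant and to the covariates in $A$. For $A\subset A'$, the vector $w_{b,A'}$ satisfies the same constraints. Therefore $\|w_{A'}-w_A\|^2=\|w_{A'}\|^2-\|w_A\|^2$.

The $J$ increments in the definition of $\widehat A$ sum to at most $C/(nh)$, so

$$\max_{|A|\le2s}\|w_{\widehat A\cup A}-w_{\widehat A}\|^2\le C/(nhJ).$$

A normal tail bound over at most $p^{2s}$ sets gives, with probability tending to 1,

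$$\max_{|A|\le2s}|(w_{\widehat A\cup A}-w_{\widehat A})^T\epsilon|\le C\Big(\frac{s\log n}{nhJ}\Big)^{1/2}\le C(nh\log n)^{-1/2}. \tag{3}$$

Now let $A\supset\mathcal S_0$ with $|A|\le2sJ$. On $I_b$, replace each $g_j$ by its value at the midpoint $z_b$. By Assumption H and Lemma 1, the resulting error vector has norm at most $C\delta_n^\beta(n\delta_n)^{1/2}$. Hence $|w_{b,A}^T(Y-\epsilon)-g_1(z_b)|\le C\delta_n^\beta$.

Taylor's theorem gives $|\sum v_bg_1(z_b)-\vartheta|\le C(h^\alpha+\delta_n^\beta)$, and so

$$|w_A^T(Y-\epsilon)-\vartheta|\le C(h^\alpha+\delta_n^\beta).$$

Combine this with (3), and apply (2) with $t=\vartheta+w_{\widehat A}^T\epsilon$. The last assertion follows on taking $h=n^{-1/(2\alpha+1)}$. ∎

**Proof of Proposition 2)** Assume $2s\le\log n$. Then $V_q\le V:=V_{2s}=(8\kappa\log n/s)^s$ for $q\le2s$. Take $h:=(V\log p/n)^{1/(2\alpha+1)}$, so that

$$h^\alpha=\{V\log p/(nh)\}^{1/2}\ge 1/n.$$

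If $c_0$ is small, then $V\log p\le n^{1/2}$ and $h^\alpha\le n^{-\beta_*/2}$.

On the window $|Z_i-z_0|\le h$, write $g_1(Z_i)=U_i^Tb+R_i$, where the first entry of $b$ is $\vartheta$ and $|R_i|\le h^\alpha$. When $M_A$ is nonsingular, $\widetilde\theta_A-\vartheta$ is the first entry of $M_A^{-1}N_A$, where

$$N_A:=\frac1{nh}\sum_iU_iu_{i,A}e_i,\qquad e_i:=R_iX_{i,1}+g_0(Z_i)+\sum_{j\in\mathcal S_0}g_j(Z_i)X_{i,j}+\epsilon_i .$$

Let $A\supset\mathcal S_0$ and $|A|\le2s$, and apply Lemma 2 conditionally on $Z_i$. Part (a) shows that $\|\mathrm EN_A\|\le C^sh^\alpha$ and that the smallest eigenvalue of $\mathrm EM_A$ is at least $C^{-s}$.

By part (b), each summand in an entry of $nhM_A$ or $nhN_A$ has $k$th absolute central moment at most $h\,k!\,(C^sV)^{k-1}$. Use Bernstein's inequality (S.1) with $x=Cs\log p$ and a union bound. With probability at least $0.95$, simultaneously for all these $A$,

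$$\|M_A-\mathrm EM_A\|_F+\|N_A-\mathrm EN_A\|\le C^s\Big\{\Big(\frac{V\log p}{nh}\Big)^{1/2}+\frac{V\log p}{nh}\Big\}\le2C^sh^\alpha .$$

These constants do not depend on $c_0$, so we may choose $c_0$ such that $C^{2s}h^\alpha\to0$. Then $M_A$ has smallest eigenvalue at least $C^{-s}/2$. By (2),

$$|\widetilde\vartheta-\vartheta|\le18\,C^{2s}h^\alpha ,$$

which is the first bound. For the second, use the single set $A=\{2,\dots,s+1\}$ and a constant $x$, and replace $V\log p$ by $V_s$. ∎

Both lower bounds compare two mixtures whose parameters are randomized over small cells, as in [16]. Suppose that two priors give mass $1-o(1)$ to the class, that $\vartheta$ equals $\vartheta_0$ under one and $\vartheta_1$ under the other, and that the two mixture laws of the sample have $\mathrm{TV}\le1/2$. Under the first mixture, any uniformly valid 95% interval contains both values with probability at least $0.4-o(1)$. Hence

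$$\rho\ge|\vartheta_1-\vartheta_0|/2, \tag{4}$$

and the maximal expected length is at least $|\vartheta_1-\vartheta_0|/3$.

We also use an elementary fact. If $\|g\|_\infty\le B$ and $g$ has Lipschitz constant $B\Lambda$ with $\Lambda\ge1$, then

$$\|g\|_{(\beta)}\le3B\Lambda^\beta. \tag{5}$$

In both constructions $Z_i$ is uniform, unspecified coefficients are zero, and unspecified covariates are independent $\mathrm N(0,1)$.

**Proof of Proposition 3)**

*Step 1: parameters.* Put

$$\omega:=\frac{\beta_*-\beta}{20},\quad\nu:=n^\omega,\quad\eta:=\nu^{-2},\quad m:=\Big\lfloor\frac{\log\nu}{2C_0s}\Big\rfloor,\quad K:=\min(p-2s,\lfloor\nu\rfloor),\quad d:=2s+K .$$

For small $c_0$, we have $m\ge m_0$, $4^{2s}\le e^{2C_0ms}\le\nu$ and $d\le2\nu$. Let $\psi$, $\Psi$ and $F$ be given by Lemma 3.

Fix a smooth $\varphi_0:\mathbb R\to[0,1]$ supported on $[-1,1]$ with $\varphi_0(0)=1$. Let $\varphi(z):=\varphi_0((z-z_0)/h)$ and $\theta:=c_1h^\alpha$, where $c_1$ is so small that $\|\theta\varphi\|_{(\alpha)}\le1$. Determine $h$ by

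$$nh\theta^2=I:=\tfrac1{12}(m/C_0^2)^s\log(1+K).$$

Since $m^s\le e^{ms}\le\nu^{1/4}$, we have $c\le I\le\nu$. It follows that $h\to0$, $nh\to\infty$ and

$$\theta\asymp(I/n)^{\beta_*},\qquad\theta\le C\nu^{1/2}n^{-\beta_*}\le C\nu^{-19}n^{-\beta}. \tag{6}$$

*Step 2: the priors.* Divide $[0,1]$ into $\lceil n\nu^8\rceil$ cells of equal length $\delta$. Let $\chi$ be the piecewise linear function that vanishes at the cell endpoints and equals one at distance at least $\delta\nu^{-8}$ from them.

Independently for each cell and each $j=2,\dots,d$, draw $t_j$ as in Lemma 3 and an independent $\gamma_j\sim\mathrm N(0,\eta^2)$. Given these parameters, the covariates of an observation in the cell are generated by

$$X_j\sim\mathrm N(0,1/t_j)\ \text{ independently},\qquad X_1=\sum_{j=2}^d\gamma_jX_j+\xi,$$

with an independent $\xi\sim\mathrm N(0,1)$. This prior on the design is the same under all hypotheses.

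For $k\in\{2s+1,\dots,d\}$, let $(j_1,\dots,j_{2s}):=(2,\dots,2s,k)$. On each cell define

$$G_a:=\eta^{-2}\gamma_{j_a}\Psi(t_{j_a})\prod_{b<a}\psi(t_{j_b}),\qquad\text{so that }|G_a|\le\nu^3|\gamma_{j_a}|/\eta .$$

The hypotheses are

$$\begin{aligned}
\mathcal H_0&:\ g_1=0, &g_{j_a}&=\theta\varphi\chi G_a\quad(1\le a\le s),\\
\mathcal H_k&:\ g_1=\theta\varphi, &g_{j_a}&=-\theta\varphi\chi G_a\quad(s<a\le2s).
\end{aligned}$$

Note that $\mathcal H_0$ does not involve $k$. Let $\mathbb P_0$ and $\mathbb P_k$ be the mixture laws of the sample.

With prior probability tending to 1, all $|\gamma_j|$ in all cells are at most $\eta\log n$. Then the eigenvalues of $\Sigma(z)$ are within $o(1)$ of $[1/2,1]$. The nuisance functions are continuous, and (5) applies with $B=\theta\nu^3\log n$ and $\Lambda=Cn\nu^{16}$. By (6) and $\beta<1/2$,

$$\sum_{j\ne1}\|g_j\|_{(\beta)}\le Cs\theta\nu^3(\log n)(n\nu^{16})^\beta\le Cs\nu^{-8}\log n\to0 .$$

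Thus the priors give mass $1-o(1)$ to the class.

*Step 3: a cell with one observation.* Call an observation good if $|Z_i-z_0|\le h$, $\chi(Z_i)=1$, and it is alone in its cell. Consider a good observation, with $Z_i$ fixed and the cell parameters random. Write

$$X':=(X_2,\dots,X_d),\qquad\sigma^2:=1+\eta^2\|X'\|^2,\qquad X^*:=X_1/\sigma,\qquad F_{1:a}:=\prod_{b\le a}F(X_{j_b}),$$

with $F_{1:0}:=1$. The variable $X^*$ is $\mathrm N(0,1)$ and independent of $X'$. Given $\underline X$, the variables $t_2,\dots,t_d$ and the vector $\gamma$ are independent. Each $t_j$ has its conditional law given $X_j$, and $\mathrm E(\gamma_j\mid\underline X)=\eta^2X_jX_1/\sigma^2$. Lemma 3 therefore gives

$$\mathrm E(G_aX_{j_a}\mid\underline X)=\sigma^{-1}X^*(F_{1:a-1}-F_{1:a}). \tag{7}$$

Let $f:=\sum_jg_j(Z)X_j$. The terms (7) telescope, and we obtain

$$\mathrm E(f\mid\underline X)=\begin{cases}\bar f_0:=\theta\varphi X^*\sigma^{-1}(1-F_{1:s})&\text{under }\mathcal H_0,\\[2pt] \bar f_0+\theta\varphi X^*(\sigma-\sigma^{-1}+\sigma^{-1}F_{1:2s})&\text{under }\mathcal H_k.\end{cases}$$

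Define

$$\Delta_k:=\theta\varphi X^*F_{1:2s},\qquad\bar f_k:=\bar f_0+\Delta_k .$$

Under $\mathcal H_k$, including $k=0$, put $R:=f-\bar f_k$. Both $\sigma-\sigma^{-1}$ and $1-\sigma^{-1}$ lie in $[0,\sigma^2-1]$, and $|F_{1:a}|\le\nu$. Hence $|\mathrm E(R\mid\underline X)|\le2\theta\nu|X^*|\eta^2\|X'\|^2$. Together with $d\le2\nu$ and the bound on $G_a$, this yields

$$\mathrm E\{\mathrm E(R\mid\underline X)^2\}\le C\theta^2\nu^{-4},\qquad\mathrm Ef^4+\mathrm ER^4\le C(s\theta\nu^3)^4. \tag{8}$$

The bound on $\mathrm Ef^4$ holds for every observation, good or not.

*Step 4: reduction to normal regressions.* Let $\bar{\mathbb P}_k$ have the same law of $(\underline X_i,Z_i)_{i\le n}$ as $\mathbb P_k$. Its responses are $Y_i=\bar f_k(\underline X_i,Z_i)+\epsilon_i$ for good observations and $Y_i=\epsilon_i$ otherwise.

Given $Z_1,\dots,Z_n$, both laws are products over cells, so $H^2$ is at most the sum of the cell contributions. For a cell containing a good observation, use Lemma 4 conditionally on $\underline X$, and then (8).

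For any other cell, convexity of the Kullback–Leibler divergence gives the bound $\frac12\sum_i\mathrm Ef_i^2$, summed over the observations in that cell. Here $f_i=0$ outside the window $|Z_i-z_0|\le h$. The expected number of observations in the window that are not good is at most $Cnh\nu^{-8}$.

Averaging over the $Z_i$, and using (6) and $I\le\nu$, we obtain uniformly in $k$

$$H^2(\mathbb P_k,\bar{\mathbb P}_k)\le CI\,(\nu^{-4}+s^4\theta^2\nu^{12}+s^2\nu^{-2})\to0. \tag{9}$$

*Step 5: the unknown index $k$.* Condition on $Z_1,\dots,Z_n$ such that at most $3nh$ observations are good. This event has probability tending to 1. The good observations have independent covariates, so the conditional laws satisfy

$$1+\chi^2\Big(\frac1K\sum_{k>2s}\bar{\mathbb P}_k,\ \bar{\mathbb P}_0\Big)=\frac1{K^2}\sum_{k,k'}\prod_{i\text{ good}}\mathrm E\exp\{\Delta_k(\underline X_i,Z_i)\Delta_{k'}(\underline X_i,Z_i)\}. \tag{10}$$

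Since $|\Delta_k\Delta_{k'}|\le\theta^2\nu^2X^{*2}$ and $\theta\nu\to0$, each factor is at most $1+\mathrm E(\Delta_k\Delta_{k'})+C\theta^4\nu^4$. By Lemma 3 and independence,

$$\mathrm E(\Delta_k\Delta_{k'})=0\quad(k\ne k'),\qquad\mathrm E\Delta_k^2\le\theta^2(C_0^2/m)^s .$$

Also $nh\theta^4\nu^4\to0$. Thus (10) is at most

$$e^{o(1)}\Big[1+\frac{(1+K)^{1/4}-1}K\Big]\le\frac54+o(1).$$

With (9), this proves $\mathrm{TV}(K^{-1}\sum_{k>2s}\mathbb P_k,\mathbb P_0)\le1/4+o(1)$. By (4), $\rho_{\rm N}\ge\theta/2$.

It remains to bound $I$ from below. If $K=\lfloor\nu\rfloor$, then $\log(1+K)\ge c\log p$. Otherwise $p=K+2s\le(1+K)^{2s+1}$. In both cases $\log(1+K)\ge c^s\log p$. Since $m\ge c\log n/s$, (6) gives $\rho_{\rm N}\ge r_n(c)$.

*Step 6: known support.* Take $K=1$. Let all coefficients vanish under the null hypothesis. Under the alternative, take $g_1=\theta\varphi$ and $g_{j_a}=-\theta\varphi\chi G_a$ for $1\le a\le s$. Steps 2–5 apply with $\bar f_0=0$ and $\Delta=\theta\varphi X^*F_{1:s}$. Now $\mathrm E\Delta^2\le\theta^2(C_0^2/m)^{s/2}$, so we take $I=\frac1{12}(m/C_0^2)^{s/2}\log2$. This gives $\rho^\circ_{\rm N}\ge r^\circ_n(c)$. ∎

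**Proof of Proposition 4)** The construction combines random rotations with moment matching, a device used for instance in [15].

*Step 1: parameters.* Fix $\omega\in(0,1)$, and put

$$\delta:=n^{-1-\omega},\qquad m:=\lceil\omega\log n\rceil,\qquad q:=\lfloor\min\{s/2,(\log n)^2\}\rfloor,\qquad B:=\delta^\beta/(20q).$$

Then $q/m\to\infty$. For $0\le j\le m$, let $d_j:=1+j/m$ and $\lambda_j:=(-1)^j\binom mj2^{-m}$. For $m<j<q$, let $d_j:=1$ and $\lambda_j:=0$. The partial fraction identity

$$\sum_{j=0}^m\binom mj\frac{(-1)^j}{x+jy}=\frac{m!\,y^m}{\prod_{j=0}^m(x+jy)}$$

gives, for real $t$,

$$\sum_j\frac{\lambda_j}{d_j}\ge(4e)^{-m},\qquad\Big|\sum_j\frac{\lambda_j}{1-2\mathrm id_jt}\Big|\le|t|^m. \tag{11}$$

Define $D:=\mathrm{diag}(d_j)$, $a_j:=|\lambda_j|^{1/2}/4$ and $b_j:=B\,\mathrm{sgn}(\lambda_j)|\lambda_j|^{1/2}$. Then $\|a\|=1/4$, $\|b\|=B$, and

$$\theta:=a^TD^{-1}b\ge B(4e)^{-m}/4\ge n^{-\beta-4\omega}.$$

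*Step 2: the priors.* For integers $l$, let $\mathcal I_l:=[(l-1)\delta,(l+1)\delta)$, and put $\chi_l(z):=\cos\{\frac\pi2(z/\delta-l)\}$ on $\mathcal I_l$. Each $z$ lies in one interval with $l$ even and one with $l$ odd. The two values of $\chi_l^2(z)$ sum to one.

Draw independent Haar-distributed $q\times q$ orthogonal matrices $O_l$. Reserve two disjoint groups $X^{(0)},X^{(1)}$ of $q$ nuisance covariates each. For either sign, define the law of an observation given $Z=z$ as follows. Draw independent

$$X_1\sim\mathrm N(0,1),\qquad Y\sim\mathrm N\big(0,(1-b^TD^{-1}b)^{-1}\big).$$

For the two $l$ with $z\in\mathcal I_l$, set

$$X^{(l\bmod2)}=O_l\{\chi_l(z)(aX_1\pm bY)+D^{1/2}\zeta_l\},$$

with independent $\zeta_l\sim\mathrm N(0,I_q)$.

The terms involving $y$ in the joint log density are

$$-\frac{y^2}2\mp\theta x_1y\pm y\sum_l\chi_l(z)(O_lD^{-1}b)^Tx^{(l\bmod2)}.$$

Thus (1) holds with unit error variance and $g_1\equiv\mp\theta$, where $\theta\le B/4$. The $2q$ nuisance functions are continuous, bounded by $B$, and Lipschitz with constant $2B/\delta$. By (5), their norms sum to at most $12qB\delta^{-\beta}<1$.

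Apart from the term in $Y$, the vector $(X_1,X^{(0)},X^{(1)})$ is a linear image of a standard normal vector, with singular values in $[3/4,\sqrt2+1/4]$. The term in $Y$ adds a covariance of norm at most $2B^2$. Hence Assumptions H and N hold.

*Step 3: reduction to Gram matrices.* The law of $(Z_i,X_{i,1},Y_i)_{i\le n}$ depends neither on the sign nor on the $O_l$. Condition on these variables, and let $k_0:=\lceil2/\omega\rceil$. The probability that some $\mathcal I_l$ contains more than $k_0$ points is at most $C\delta^{-1}(2n\delta)^{k_0+1}\to0$. We may therefore assume that none does, and that all $|X_{i,1}|$ and $|Y_i|$ are at most $\log n$.

Consider an interval $\mathcal I_l$ with $k\ge1$ points. Let $x,y\in\mathbb R^k$ have entries $\chi_l(Z_i)X_{i,1}$ and $\chi_l(Z_i)Y_i$. The corresponding values of $X^{(l\bmod2)}$ form the matrix $O_lM_\pm$, where

$$M_\pm:=ax^T\pm by^T+D^{1/2}\zeta$$

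and $\zeta$ is a $q\times k$ standard normal matrix. These matrices are independent over $l$. Given $M_\pm$, the law of $O_lM_\pm$ depends only on $\Gamma_\pm:=M_\pm^TM_\pm$. It suffices to show that $\mathrm{TV}(\Gamma_+,\Gamma_-)=O(n^{-3})$ uniformly in such $x,y$.

*Step 4: characteristic functions.* Let $\Xi$ be a symmetric $k\times k$ matrix with eigenvalues $t_r$. Let $x_r,y_r$ be the coordinates of $x,y$ in an orthonormal eigenbasis. Then

$$\phi_\pm(\Xi):=\mathrm Ee^{\mathrm i\,\mathrm{tr}(\Xi\Gamma_\pm)}=\prod_{j,r}(1-2\mathrm id_jt_r)^{-1/2}\cdot\exp\Big\{\sum_{j,r}\frac{\mathrm it_r(a_jx_r\pm b_jy_r)^2}{1-2\mathrm id_jt_r}\Big\}.$$

The product has modulus at most $(1+\|\Xi\|_F^2)^{-q/4}$, and both exponents have nonpositive real part. Since $4a_jb_j=B\lambda_j$, (11) shows that the exponents differ by at most $\|x\|\|y\|\|\Xi\|_F^{m+1}$.

Put $w:=4(m+1)/q$, which tends to zero. Bernoulli's inequality gives $(1+t^2)^{1/w}\ge t^2/w$, that is, $t^{m+1}(1+t^2)^{-q/8}\le w^{(m+1)/2}$ for $t\ge0$. Consequently

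$$|\phi_+(\Xi)-\phi_-(\Xi)|\le k_0(\log n)^2\,w^{(m+1)/2}(1+\|\Xi\|_F^2)^{-q/8}.$$

The last factor has bounded integral, because $k\le k_0$ and $q\to\infty$. By Fourier inversion, the densities of the upper triangles of $\Gamma_\pm$ differ uniformly by at most $C(\log n)^2w^{(m+1)/2}$. This is smaller than every power of $n$.

A chi-square tail bound shows that all entries of $\Gamma_\pm$ lie in $[-n,n]$ except with probability $Ce^{-cn}$. This box has volume at most $(2n)^{k_0^2}$, so $\mathrm{TV}(\Gamma_+,\Gamma_-)=O(n^{-3})$.

Summing over the $O(n^{1+\omega})$ intervals and using (4), we obtain $\rho_{\rm N}\ge\theta\ge n^{-\beta-4\omega}$. Since $\omega$ is arbitrary, the proposition follows. ∎

**Proof of Theorems 1 and 2)** Theorem 1 combines Propositions 2 and 3.

In Theorem 2(a), the upper bound follows from Proposition 1, because $\delta_n=n^{-1+o(1)}$. For the lower bound, take standard normal covariates and no nuisance functions. Compare $g_1=0$ with $g_1=\theta\varphi$, where $\theta=c_1h^\alpha$ and $nh\theta^2=1/4$. The Kullback–Leibler divergence is at most $1/4$, and (4) applies.

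For (b), note that $\rho_{\rm N}$ is nondecreasing in $s$. Proposition 3 with $s=1$ gives $n^{\beta_*}\rho_{\rm N}\to\infty$. If $s=o(\log n)$, then $s\log(C\log n/s)=o(\log n)$, and Theorem 1 gives the exponent $\beta_*$.

Otherwise, for all sufficiently small $c'>0$, we have $s\ge s':=\lfloor c'\log n\rfloor$ along a subsequence. For small $c'$, Proposition 3 applies at $s'$ and $c\log n/s'\ge e$. Thus $\rho_{\rm N}\ge(e^{s'}/n)^{\beta_*}$ along the subsequence, which is a polynomial loss.

Part (c) follows from Propositions 1 and 4. When $\beta=0$, we use $\rho_{\rm SG}\le1$ in place of Proposition 1. ∎

# Supplement

## S.1 Technical proofs

We use the following form of Bernstein's inequality ([17], Lemma 2.2.11). Let $\xi_i$ be independent and centered, with $\mathrm E|\xi_i|^k\le k!\,v_iM^{k-2}/2$ for all integers $k\ge2$. Then, for $v=\sum v_i$ and $x>0$,

$$\mathrm P\Big\{\Big|\sum_i\xi_i\Big|>2\sqrt{vx}+4Mx\Big\}\le2e^{-x}. \tag{S.1}$$

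**Proof of Lemma 1)** Since $n\delta_n\ge(\log n)^4$, all block sizes satisfy $n_b\asymp n\delta_n$ with probability tending to 1. Condition on such $Z_1,\dots,Z_n$. The bound on $\sum(1+X_{i,j}^2)$ follows from (S.1) and a union bound.

Fix $b$ and $A$. Let $\check X$ be the matrix of the covariates in $\{1\}\cup A$ on this block, with their conditional means subtracted. Let $\Pi$ project onto the span of the constant vector and the columns of conditional means. It is nonrandom and has rank at most $|A|+2$.

Fix a unit vector $a$, and a unit vector $v$ in the range of $\Pi$. By Assumption SG and (S.1), except with probability $Ce^{-cn_b}$,

$$\big|\|\check Xa\|^2-\mathrm E\|\check Xa\|^2\big|\le\frac{n_b}{8\kappa},\qquad|v^T\check Xa|\le\Big(\frac{n_b}{16\kappa}\Big)^{1/2}.$$

Take a union bound over $1/4$-nets of the two unit spheres, over $A$, and over $b$. The logarithm of the number of events is $O\{s^2(\log n)^3\}=o(n\delta_n)$. Passing from the nets to the spheres at most doubles each bound.

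Since $\mathrm E\|\check Xa\|^2\ge n_b\|a\|^2/\kappa$, we conclude that

$$\|(I-\Pi)\check Xa\|^2\ge n_b\|a\|^2/(2\kappa)\quad\text{for all }a .$$

The operator $I-\Pi$ annihilates the constant and the conditional means. Hence the regression is nonsingular, and the squared distance of the first covariate from the span of the other regressors is at least $n_b/(2\kappa)$. This squared distance equals $\|w_{b,A}\|^{-2}$, and it is at most $\sum_{Z_i\in I_b}X_{i,1}^2$. ∎

**Proof of Lemma 2)** The case $q=0$ is immediate. Let $\Sigma_A$ and $f$ be the covariance and density of $X_A$. Then $C^{-q}\le f(0)\le C^q$.

(a) Since $Q_q$ is even, $\mathrm Eu=0$. Let $W\sim\mathrm N(0,\Sigma_A^{-1})$. Then

$$\mathrm P(\|W\|>\tau)\le\mathrm P(\chi_q^2>16\log n)\le2^{q/2}n^{-4}\le n^{-3}.$$

Integrating the normal characteristic function and its Hessian over $\|t\|\le\tau$ gives

$$\mathrm EQ_q(X_A)=f(0)\,\mathrm P(\|W\|\le\tau),$$

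$$\mathrm E\{Q_q(X_A)X_AX_A^T\}=f(0)\,\mathrm E\big[(\Sigma_A-\Sigma_AWW^T\Sigma_A)1\{\|W\|\le\tau\}\big].$$

Without the indicator, the last expectation is zero. By the Cauchy–Schwarz inequality, the matrix therefore has spectral norm at most $Cf(0)n^{-3/2}$.

Write $X_1=\gamma^TX_A+\xi$, where $\xi$ is independent of $X_A$, $\|\gamma\|\le\kappa$ and $\mathrm{Var}(\xi)\in[1/\kappa,\kappa]$. Then $|\mathrm E(uX_j)|\le Cf(0)n^{-3/2}$ for $j\in A$, and $\mathrm E(uX_1)=f(0)\{\mathrm{Var}(\xi)+O(n^{-3/2})\}$. This proves (a).

(b) By Plancherel's theorem and $\Gamma(x+1)\ge(x/e)^x$,

$$\|Q_q\|_\infty=\int Q_q^2=\frac{\{\tau^2/(4\pi)\}^{q/2}}{\Gamma(q/2+1)}\le V_q .$$

We have $\mathrm E(|X_1e|^k\mid X_A=x)\le C^k(k!+\|x\|^{2k})$ and $f(x)\le C^q\exp\{-\|x\|^2/(2\kappa)\}$. The product of these bounds is at most $C^{q+k}k!$. Hence

$$\mathrm E|ue|^k\le C^{q+k}k!\int|Q_q|^k\le C^{q+k}k!\,V_q^{k-1}.$$

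Enlarging $C$ gives (b). ∎

**Proof of Lemma 3)** Given $X=x$, the density of $t$ on $[1,2]$ is proportional to $e^{-tu}$, where $u:=x^2/2$. Let $T_m$ be the Chebyshev polynomial, and consider the algebraic Fejér kernel

$$P_m(y):=\frac{1-T_m(y)}{m^2(1-y)}=\sum_{k=0}^{m-1}r_ky^k .$$

Since $P_m(\cos\phi)=\sin^2(m\phi/2)/\{m\sin(\phi/2)\}^2$, we have $P_m(1)=1$ and

$$0\le P_m(y)\le\min\Big\{1,\frac2{m^2(1-y)}\Big\}\quad\text{on }[0,1].$$

By the three-term recursion, the absolute coefficients of $T_m$ sum to at most $3^m$. Each $m^2r_k$ is a partial sum of the coefficients of $1-T_m$. Thus $\sum|r_k|\le3^m$ for $m\ge2$.

Put

$$\psi_0(t):=2\sum_{k=0}^{m-1}r_k\,1\Big\{1+\frac k{2m}\le t\le\frac32+\frac k{2m}\Big\}.$$

Then $\int_1^2\psi_0=1$, and direct integration gives

$$F_0(x):=\mathrm E\{\psi_0(t)\mid X=x\}=\frac{2P_m(e^{-u/(2m)})}{1+e^{-u/2}} .$$

The inequality $(1-e^{-a})^{-1}\le1+1/a$ yields

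$$0\le F_0(x)\le2\min\Big\{1,\frac2{m^2}+\frac8{mx^2}\Big\}.$$

As $X$ has a bounded density, $\bar F:=\mathrm EF_0(X)\le Cm^{-1/2}$. This is at most $1/2$ for large $m$.

Now define

$$\psi:=\frac{\psi_0-\bar F}{1-\bar F},\qquad F:=\frac{F_0-\bar F}{1-\bar F},\qquad\Psi(t):=\frac12\int_1^t\{1-\psi(v)\}\,dv .$$

Then $\mathrm E\{\psi(t)\mid X\}=F(X)$, $|F|\le4$, $\mathrm EF(X)=0$ and $\mathrm EF^2(X)\le8\bar F$. Both $\psi$ and $\Psi$ are bounded by $5\cdot3^m$.

Since $\int_1^2\psi=1$, we have $\Psi(1)=\Psi(2)=0$. Integration by parts gives

$$x^2\int_1^2\Psi(t)e^{-tu}dt=\int_1^2\{1-\psi(t)\}e^{-tu}dt .$$

Dividing by $\int_1^2e^{-tu}dt$ proves the remaining identity. ∎

**Proof of Lemma 4)** Let $\bar R:=R\,1\{|R|\le1\}$. The laws of $R+\epsilon$ and $\bar R+\epsilon$ satisfy $H^2\le2\mathrm P(|R|>1)\le2\mathrm ER^4$.

Let $\bar R'$ be an independent copy of $\bar R$. The $\chi^2$ divergence of the law of $\bar R+\epsilon$ from that of $\epsilon$ is

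$$\mathrm Ee^{\bar R\bar R'}-1\le(\mathrm E\bar R)^2+(\mathrm E\bar R^2)^2\le2(\mathrm ER)^2+3\mathrm ER^4 .$$

Here we used $e^x\le1+x+x^2$ for $|x|\le1$, and $|\mathrm E\bar R|\le|\mathrm ER|+\mathrm ER^2$. The triangle inequality for $H$ completes the proof. ∎
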